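# Minimax Optimal Nearest Neighbor Sampling under Arbitrary Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Copying to each target point the label of its nearest source neighbor is a fast way to estimate a target expectation under covariate shift. Existing rates for this method rely on regularity of the covariate distributions, and their constants depend on the dimension. We determine the best possible accuracy without such conditions. For Lipschitz regression functions, we identify the expected design-conditional minimax risk up to numerical constants. The result holds at every sample size, for every pair of source and target distributions with finite first moments, on every complete separable metric space. The density ratio may be unbounded or may not exist. The risk is the sum of the mean nearest neighbor distance and a trade-off between a Wasserstein distance and a $\chi^2$ divergence. It is attained by a nearest neighbor method that charges a price for reusing a source point, accepts approximate search, and runs in quasi-linear time in fixed dimension. We also find, for every pair, the cost of not knowing the Lipschitz constant. The main tool is a dimension-free variance inequality, which is false for exact nearest neighbors.

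## 1 Introduction

Labeled data are often collected from one population and used to draw conclusions about another. Under *covariate shift* (Shimodaira, 2000), the source distribution $P$ and the target distribution $Q$ share the conditional law of the label, but their covariate marginals $P_X$ and $Q_X$ differ. A basic task is to estimate a target expectation $Q(h)$, such as the risk of a predictor, from $n$ labeled source points and $m$ unlabeled target points.

Portier, Truquet and Yamane (2023) proposed to label each target point by its nearest source neighbor. This needs no density ratio and no tuning. Under a Lipschitz condition in $\mathbb R^d$, they obtained an error of order $n^{-1/d}+n^{-1/2}+m^{-1/2}$. They assumed a regular compact support and bounded densities, the source density being also bounded below, and their variance bound carries a factor $2^d$. They asked what happens with unbounded density ratios and with approximate search. Viel (2026) has since obtained rates under conditions on ball masses and on the integrability of the ratio. These results give sufficient conditions for particular rates. They do not say how hard a given shift is, or whether a nearest neighbor method can reach that limit.

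We answer both questions. Let $L$ be the Lipschitz constant and $\sigma$ the noise level. Let $R_n$ be the minimax absolute error given the source covariates, averaged over those covariates. We prove that

$$
R_n\;\asymp\; L\,\mathbb E\min_{i\le n}\rho(X^*,X_i)\;+\;\inf_{w}\Big\{L\,W(Q_X,wP_X)+\frac{\sigma\|w\|_{L^2(P_X)}}{\sqrt n}\Big\}. \tag{1}
$$

Here $\rho$ is the metric, $X^*\sim Q_X$, $W$ is the 1-Wasserstein distance, and $w$ ranges over probability densities with respect to $P_X$. The constants in (1) are numerical. They do not depend on the space, the distributions, $n$, $L$ or $\sigma$.

The second term is the error of an oracle that knows both marginals, moves the target to a better-covered distribution, and then reweights. The difficulty is to imitate this oracle on a random sample at the cost of the nearest neighbor distance alone. Exact nearest neighbors cannot do it, since in high dimension one source point can attract a constant fraction of the target. We show that going twice as far always removes this obstruction.

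Our contributions are the following.

(i) We prove (1). In doubling spaces, we express it through masses of balls.

(ii) We give a quasi-linear method that attains (1), up to the usual $m^{-1/2}$ term, using approximate search.

(iii) We find the best variance constant of nearest neighbor sampling, up to a numerical factor, in every metric space and for every approximation factor.

(iv) We remove the need to know $L$, at a logarithmic cost that is necessary for every pair $(P_X,Q_X)$.

Section 2 states the problem and Section 3 describes the method. Section 4 contains the main results, and Section 5 applies them to empirical risk minimization. Section 6 reviews earlier work, Section 7 treats unknown $L$, and Section 8 works out examples. Proofs are in the appendices.

## 2 Problem setup

Let $(\mathcal X,\rho)$ be a complete separable metric space with closed balls $B(x,r)$, and let $\mathcal Y$ be a measurable space. Let $P=P_{Y|X}P_X$ and $Q=P_{Y|X}Q_X$, where the common kernel is defined at every $x$. We assume only that $P_X$ and $Q_X$ have finite first moments.

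A *density* is a function $w\ge0$ with $P_X(w)=1$. We write $\|w\|$ for its $L^2(P_X)$ norm, so $\|w\|\ge1$. The Euclidean norm of a vector $u$ is $|u|$.

**Definition 1 (Mean estimation).** We observe an i.i.d. source sample $(X_i,Y_i)_{i\le n}$ from $P$ and an independent i.i.d. target sample $(X_j^*)_{j\le m}$ from $Q_X$. For a known function $h$, we wish to estimate $Q(h)=\int h\,dQ$.

Set $g(x,z)=\int h(x,y)P_{Y|X}(dy\mid z)$. We use two assumptions, with $L,\sigma>0$.

- **(H1)** $|g(x,z)-g(x,x)|\le L\rho(x,z)$ for all $x,z$.
- **(H2)** $\operatorname{Var}(h(x,Y)\mid X=z)\le\sigma^2$ for all $x,z$, and $v^2:=\operatorname{Var}g(X_1^*,X_1^*)<\infty$.

A Hölder condition of order $s\le1$ is covered by using the metric $\rho^s$.

Our benchmark is the finite-sample criterion of Armstrong and Kolesár (2021), with absolute loss. Write $\mathbf X=(X_1,\dots,X_n)$.

**Definition 2 (Minimax risk).** Consider the submodel $h(x,y)=y$ and $Y_i=f(X_i)+\sigma\varepsilon_i$, with independent standard Gaussian errors. Let

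$$
R(\mathbf X)=\inf_{\hat\theta}\ \sup_{\operatorname{Lip}(f)\le L}\ \mathbb E_f\big[\,|\hat\theta-Q_X(f)|\ \big|\ \mathbf X\big],\qquad R_n=\mathbb E\,R(\mathbf X).
$$

The infimum is over all estimators, including those that know $P_X$ and $Q_X$. Our bounds hold whether the last expectation is read as an upper or a lower integral.

**Definition 3 (The two terms).** With $\tau(x)=\min_i\rho(x,X_i)$, let

$$
T_n=\mathbb E\,\tau(X_1^*)=\int\!\!\int_0^\infty\{1-P_X(B(x,r))\}^n\,dr\,Q_X(dx),
$$

$$
\Omega_n=\inf_{w\text{ density}}\Big\{L\,W(Q_X,wP_X)+\frac{\sigma\|w\|}{\sqrt n}\Big\}.
$$

## 3 Proposed method

An *assignment* is a map $\pi:\{1,\dots,m\}\to\{1,\dots,n\}$ chosen without looking at the labels. It gives $X_j^*$ the label $Y_{\pi(j)}$ and yields the estimate

$$
\hat Q_\pi(h)=\frac1m\sum_{j=1}^m h(X_j^*,Y_{\pi(j)}).
$$

With $K_i=\#\pi^{-1}(i)$, define

$$
D(\pi)=\frac1m\sum_j\rho(X_j^*,X_{\pi(j)}),\qquad S(\pi)=\frac1m\Big(\sum_iK_i^2\Big)^{1/2}.
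$$

Note that $\min(m,n)^{-1/2}\le S(\pi)\le1$. The 1-NN assignment minimizes $D$ and ignores $S$. Our method makes a source point more expensive each time it is used.

> **Algorithm 1: Priced Nearest Neighbor Assignment**
>
> **Input:** the covariates, a price $\lambda>0$, a search accuracy $a\ge1$.
>
> Set $K_1=\dots=K_n=0$. For $j=1,\dots,m$:
> 1. Find $i$ for which $\rho(X_j^*,X_i)+\lambda K_i/m$ is at most $a$ times its minimum.
> 2. Set $\pi(j)=i$ and increase $K_i$ by one.

Take $0<\delta_-\le\delta_+$ such that every nonzero source–target distance lies in $[\delta_-,\delta_+]$. Let $\Pi$ be the set of outputs of Algorithm 1 as $\lambda$ runs over the powers of two in $[\delta_-/(6a^2m),\,m\delta_+]$. This set depends on neither $L$ nor $\sigma$. We use

$$
\hat\pi\in\arg\min_{\pi\in\Pi}\{L\,D(\pi)+\sigma S(\pi)\}.
$$

**Computing time.** In $\mathbb R^d$, step 1 is an approximate nearest neighbor query for $(X_j^*,0)$ among the points $(X_i,\lambda K_i/m)$ of $\mathbb R^{d+1}$, up to a factor $\sqrt2$. Step 2 moves one point. For fixed $d$ and $a=2$, both take time $O(\log n)$ (Chan, Har-Peled and Jones, 2020). Computing $\Pi$ therefore costs $O\big((n+m)\log n\,\log(m\delta_+/\delta_-)\big)$.

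The analysis relies on a second sampler, which can also be used on its own. Split the source indices into two halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Distance ties are broken by the smallest index.

> **Algorithm 2: Load-Sharing Conditional Sampler**
>
> **Input:** the source sample, a point $x$, a factor $c\ge1$ (by default $c=2$).
>
> 1. Find the nearest source point $X_i$ of $x$. Let $I$ be the half containing $i$.
> 2. List $i$ together with every $l\notin I$ such that $X_i$ is the nearest point of $X_l$ in the half $I$, $\ \rho(X_l,X_i)\le\rho(x,X_i)$, and $\rho(X_l,x)\le c\rho(x,X_i)$.
> 3. Return the label of an index drawn uniformly from the list.

For $c=2$, the last condition in step 2 follows from the previous one. After one neighbor search per source point and one sort, each list is then found by binary search.

## 4 Theoretical analysis

We first reduce the error to $D$ and $S$. We then prove that both can be made small together, and finally that the resulting bound is optimal.

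### 4.1 The key decomposition

Let $\theta_m=m^{-1}\sum_jg(X_j^*,X_j^*)$. For any assignment,

$$
\hat Q_\pi(h)-Q(h)=\xi_\pi+b_\pi+\{\theta_m-Q(h)\}, \tag{2}
$$

where

$$
\xi_\pi=\frac1m\sum_j\{h(X_j^*,Y_{\pi(j)})-g(X_j^*,X_{\pi(j)})\},\qquad b_\pi=\frac1m\sum_jg(X_j^*,X_{\pi(j)})-\theta_m .
$$

By (H1), $|b_\pi|\le LD(\pi)$. Given the covariates and $\pi$, the term $\xi_\pi$ is a sum over $i$ of independent centered variables with standard deviations at most $\sigma K_i/m$. Hence

$$
\mathbb E\big[|\hat Q_\pi(h)-Q(h)|\ \big|\ \mathbf X\big]\le\mathbb E\big[LD(\pi)+\sigma S(\pi)\ \big|\ \mathbf X\big]+\frac v{\sqrt m}. \tag{3}
$$

The set $\Pi$ approximates every achievable pair $(D,S)$. The proof is in Appendix B.

**Proposition 1.** *For all values of the covariates and every assignment $\pi'$, some $\pi\in\Pi$ satisfies $D(\pi)\le4aD(\pi')$ and $S(\pi)\le5aS(\pi')$.*

### 4.2 A variance bound without dimension

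A *$c$-neighbor sampler* selects index $i$ with probability $\alpha_i(x)=\alpha_i(x;\mathbf X)$, where $\alpha_i(x)=0$ unless $\rho(x,X_i)\le c\tau(x)$. Algorithm 2 is one. When the queries have law $wP_X$, the weight received by $X_i$ is

$$
u_i(w)=\int\alpha_i(x)w(x)P_X(dx).
$$

Let $\kappa_c\in[1,\infty]$ be the supremum of the integers $N$ for which there are $z,x_1,\dots,x_N\in\mathcal X$ with

$$
\rho(x_i,x_j)>c\max\{\rho(x_i,z),\rho(x_j,z)\}\quad\text{for all }i\ne j. \tag{4}
$$

By the triangle inequality, $\kappa_2=1$ in every metric space. The next result is proved in Appendix C.

**Theorem 1.** *Let $c\ge1$ and $n\ge1$.*

*(a) For every $P_X$ and every density $w$, Algorithm 2 satisfies*

$$
\mathbb E\,|u(w)|^2\le\frac{64\,\kappa_c\|w\|^2}{n}.
$$

*(b) There are $P_X$ and a bounded density $w$ for which every $c$-neighbor sampler satisfies*

$$
\mathbb E\,|u(w)|^2\ge\frac{\min(\kappa_c,n)\,\|w\|^2}{162\,n}.
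$$

**Corollary 1.** *Assume (H1), (H2) and $Q_X=wP_X$. Label the target points by independent calls to Algorithm 2 with $c=2$. Then*

$$
\mathbb E|\hat Q_\pi(h)-Q(h)|\le2LT_n+\frac{8\sigma\|w\|}{\sqrt n}+\frac{\sigma+v}{\sqrt m}.
$$

**Notes.**

(i) For $c=1$ and without ties, Algorithm 2 is the 1-NN sampler. Part (a) thus extends the variance bound of Portier et al. (2023) for one neighbor to all source distributions and all square-integrable ratios.

(ii) In Euclidean $\mathbb R^d$, $\kappa_1$ is the largest number of unit vectors with pairwise angles above $60^\circ$. It grows exponentially in $d$ (Conway and Sloane, 1999). By part (b), exact neighbors cannot avoid an exponential constant. With $c=2$ the constant is 64.

### 4.3 The minimax risk

We now state our main result. It is proved, together with Theorem 3, in Appendix D.

**Theorem 2.** *For every $(\mathcal X,\rho)$, $P_X$, $Q_X$, $n$, $L$ and $\sigma$,*

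$$
\max\{LT_n,\ 0.3\,\Omega_n\}\ \le\ R_n\ \le\ 2LT_n+8\,\Omega_n .
$$

*Moreover, every estimator satisfies $\sup_{\operatorname{Lip}(f)\le L}\mathbb E_f|\hat\theta-Q_X(f)|\ge0.3\,\Omega_n$, where the expectation also covers the covariates.*

The method of Section 3 attains this risk without knowing either marginal and without Gaussian errors.

**Theorem 3.** *Assume (H1) and (H2), and put $e_m=(5a\sigma+v)/\sqrt m$. For every value of $\mathbf X$,*

$$
\mathbb E\big[|\hat Q_{\hat\pi}(h)-Q(h)|\ \big|\ \mathbf X\big]\le17a\,R(\mathbf X)+e_m .
$$

*In addition,*

$$
\mathbb E|\hat Q_{\hat\pi}(h)-Q(h)|\le10a\,LT_n+40a\,\Omega_n+e_m .
$$

**Notes.**

(i) Approximate search only multiplies the error bound by its accuracy $a$.

(ii) We always have $\Omega_n\ge\sigma/\sqrt n$. So when $\|dQ_X/dP_X\|$ is bounded by a constant, the tuning-free sampler of Corollary 1 is already optimal for all $L$ and $\sigma$ at once, up to the $m^{-1/2}$ term. Prices matter only under poor overlap.

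(iii) The lower bound $LT_n$ uses the conditioning on $\mathbf X$, and it does not hold unconditionally in general. If the marginals are known and $|f|\le\sigma$, the estimators $n^{-1}\sum_iw(X_i)Y_i$ reach unconditional risk $O(\Omega_n)$. In unconditional terms, Theorem 3 says that not knowing the marginals costs at most $O(aLT_n+e_m)$ and a constant factor.

### 4.4 A formula in terms of balls

Suppose that every ball of radius $2r$ can be covered by $N_0$ balls of radius $r$. This holds in any subset of $\mathbb R^d$ and places no condition on the measures. Define

$$
r_\lambda(x)=\inf\big\{r\in2^{\mathbb Z}:\ \lambda\,Q_X(B(x,r))\le r\,P_X(B(x,2r))\big\}.
$$

**Proposition 2.** *With constants depending only on $N_0$,*

$$
\Omega_n\asymp\inf_{\lambda>0}\Big\{L\int r_\lambda\,dQ_X+\frac{\sigma^2}{L\lambda n}\Big\}.
$$

The proof is in Appendix E. In view of Definition 3, ball masses then determine the order of $R_n$.

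## 5 Applications to empirical risk minimization

An assignment produces a labeled target sample, to which a learning method can be applied directly. Let $\mathcal H$ be a countable class of losses $h:\mathcal X\times\mathcal Y\to[0,1]$ satisfying (H1) with a common $L$. This holds for every such class if $x\mapsto P_{Y|X}(\cdot\mid x)$ is $L$-Lipschitz in total variation. Let

$$
\mathcal J=\int_0^1\sup_\nu\sqrt{1+\log\mathcal N(\epsilon,\mathcal H,L^2(\nu))}\,d\epsilon ,
$$

where $\mathcal N$ is the covering number and $\nu$ ranges over finitely supported probability measures.

**Theorem 4.** *Suppose that $\mathcal J<\infty$, and define $\hat\pi$ and $\Omega_n$ with $\sigma=\mathcal J$. If $\hat h$ minimizes $\hat Q_{\hat\pi}$ over $\mathcal H$, then for a numerical constant $C$,*

$$
\mathbb E\,Q(\hat h)-\inf_{h\in\mathcal H}Q(h)\le Ca\Big(LT_n+\Omega_n+\frac{\mathcal J}{\sqrt m}\Big).
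$$

The model may be misspecified, and no overlap is assumed. The proof is in Appendix F.

## 6 Related work

**Matching.** The large-sample theory of nearest neighbor matching is developed by Abadie and Imbens (2006) and Lin, Ding and Han (2023). Holzmann and Meister (2024) and Viel, Truquet and Yamane (2025) reduce the bias under smoothness above one, which we do not consider. The closest rates are those of Viel (2026), who allows unbounded supports and ratios. His lower bound concerns a class of pairs, and matches his upper bound up to logarithms in part of the parameter range. Theorem 2 is two-sided for each pair. Reygner and Touboul (2022) and Lang, Zhang and Liu (2026) study 1-NN weights as minimizers of a Wasserstein distance.

**Minimax weights.** For a fixed design, the minimax risk of a linear functional is governed by a modulus of continuity (Donoho, 1994). Kallus (2020) and Armstrong and Kolesár (2021) compute optimal weights for Lipschitz classes by convex programming. The latter show that one match is optimal when $L$ is large enough. Inequality (6) below belongs to this theory. What is new is the evaluation of the random modulus in terms of $P_X$ and $Q_X$. Mou, Ding, Wainwright and Bartlett (2023) obtain instance-dependent bounds without overlap in reproducing kernel Hilbert spaces. For classification and regression, ball masses are used to measure transfer by Kpotufe and Martinet (2021) and Zamolodtchikov (2026).

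**Other references.** Proposition 1 adapts the analysis of greedy load balancing by Awerbuch et al. (1995). The number $\kappa_1$ is closely related to the Nagata dimension, which governs the consistency of the $k$-NN classifier (Pestov, 2025). Hörmann and Strenger (2024) exhibit points with very many reverse neighbors in functional data. Voronoi cells built on a separate sample are used by Györfi and Weiss (2021). Doubling a radius to obtain a bound valid in all metric spaces has a precedent for maximal functions (Sawano, 2005).

## 7 Extensions

**Unknown Lipschitz constant.** Assume that, given $X=z$, the variable $h(x,Y)-g(x,z)$ is sub-Gaussian with known parameter $\sigma$, for all $x,z$. One may take $\sigma=1/2$ when $h$ has values in $[0,1]$. We use a variant of the method of Lepski (1990).

Put $N=\min(m,n)$. For $0\le l\le\lceil\log_2\sqrt N\rceil$, let

$$
s_l=2^l/\sqrt N,\qquad z_l=2\sigma s_l\sqrt{l+1}.
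$$

Let $\pi_l$ minimize $D$ over $\{\pi\in\Pi:S(\pi)\le s_l\}$, skipping the levels where this set is empty. Let $J_l$ be the closed interval with center $\hat Q_{\pi_l}(h)$ and half-length $z_l$. Start from $0$ and project successively onto the intervals $J_l$, in increasing order of $l$. Call the result $\tilde Q(h)$. It does not use $L$.

Define $\psi(t)=\sqrt{t\log(e+t)}$ and

$$
\tilde\Omega_n=\inf_{w\text{ density}}\Big\{L\,W(Q_X,wP_X)+\frac{\sigma\,\psi(\|w\|^2)}{\sqrt n}\Big\}.
$$

**Theorem 5.** *(a) Under (H1), (H2) and the sub-Gaussian assumption, there is $C_a$ depending only on $a$ such that*

$$
\mathbb E|\tilde Q(h)-Q(h)|\le C_a\Big(LT_n+\tilde\Omega_n+\frac{\sigma+v}{\sqrt m}\Big).
$$

*(b) In the Gaussian submodel, fix any $P_X$ and $Q_X$. Suppose that $\mathbb E_0|\hat\theta|\le A\sigma/\sqrt n$ when $f\equiv0$, where $A\ge1$. Then there is $c_A>0$ depending only on $A$ such that, for every $L$,*

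$$
\sup_{\operatorname{Lip}(f)\le L}\mathbb E_f|\hat\theta-Q_X(f)|\ge c_A\,\tilde\Omega_n .
$$

The logarithm involves $\|w\|$ and not $n$, so adaptation costs only a constant under good overlap. When $m\ge n$, letting $L\to0$ in (a) shows that $\tilde Q$ satisfies the premise of (b). The proof is in Appendix G.

## 8 Examples

Take $\mathcal X=[0,1]^d$ with the Euclidean metric, and $L=\sigma=1$. Constants in this section may depend on $d$ and on the distributions. Only $\lambda\le1$ matters in Proposition 2.

**A lower-dimensional target.** Let $P_X$ be uniform. Suppose that $Q_X(B(x,r))\asymp r^{\beta}$ for $r\le1$ and $x$ in the support of $Q_X$, where $0\le\beta\le d$. Then $T_n\asymp n^{-1/d}$ and $r_\lambda\asymp\lambda^{1/(1+d-\beta)}$ on that support. Therefore

$$
R_n\asymp n^{-1/d}+n^{-1/(2+d-\beta)} .
$$

At $\beta=d$ this is the rate of Portier et al. (2023). At $\beta=0$ it is the classical rate for regression at a point.

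**A vanishing source density.** Let $Q_X$ be uniform, and let $P_X$ have density proportional to $x_1^b$, with $b>1$ and $b\ne d$. Then $P_X(B(x,r))\asymp r^d(x_1+r)^b$, which gives

$$
r_\lambda(x)\asymp\min\{\lambda x_1^{-b},\lambda^{1/(1+b)}\},\qquad \mathbb E\,\tau(x)\asymp\min\{(nx_1^b)^{-1/d},n^{-1/(d+b)}\}.
$$

Integrating, $\Omega_n\asymp n^{-2/(b+3)}$ and $T_n\asymp n^{-1/d}+n^{-2/(b+d)}$. Hence

$$
R_n\asymp n^{-1/d}+n^{-2/(b+\max(d,3))}.
$$

For $d=1$, the 1-NN rule gives the leftmost source point a weight of order at least $n^{-1/(1+b)}$. Its error is thus polynomially larger than $R_n$. The optimality of a single neighbor does not survive poor overlap.

## 9 Conclusion

For Lipschitz regression functions, two explicit quantities describe the design-conditional difficulty of mean estimation under any covariate shift. Nearest neighbor search with a price on reuse attains this limit in quasi-linear time. It remains open to find a formula of the same generality for smoothness above one, where signed weights are generally needed.

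## A Preliminary results

We use the Kantorovich–Rubinstein theorem (Villani, 2003, Theorems 1.3 and 1.14). For finite measures $\nu,\nu'$ of equal mass on $\mathcal X$, an optimal coupling for the cost $\rho$ exists, and its cost is the supremum of $\nu(f)-\nu'(f)$ over bounded 1-Lipschitz $f$.

For a finite nonzero measure $\mu$ with finite first moment, put

$$
\Omega(\mu)=\inf\{L\,W(Q_X,w\mu)+\sigma\|w\|_{L^2(\mu)}:\ w\ge0,\ \mu(w)=1\}.
$$

Then $\Omega_n=\Omega(nP_X)$. Let $\mu_n=\sum_i\delta_{X_i}$, and for a probability vector $u$ write $W_u=W(Q_X,\sum_iu_i\delta_{X_i})$. Averaging the weights of coinciding points does not increase $|u|$, so

$$
\Omega(\mu_n)=\min_u\{LW_u+\sigma|u|\}.
$$

**Lemma 1.** $\Omega(\mu)=\sup\{Q_X(f): f\text{ bounded},\ \operatorname{Lip}(f)\le L,\ \mu(f^2)\le\sigma^2\}$.

*Proof.* Call the supremum $M$. The inequality $Q_X(f)\le LW(Q_X,w\mu)+\mu(wf)$ gives $M\le\Omega(\mu)<\infty$.

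Conversely, consider pairs $(f_1,f_2)$ with $f_1$ bounded and Lipschitz and $f_2\in L^2(\mu)$. Give them the seminorm $\max\{\operatorname{Lip}(f_1)/L,\|f_2\|_{L^2(\mu)}/\sigma\}$. On the diagonal, $(f,f)\mapsto Q_X(f)$ is bounded by $M$ times this seminorm. By the Hahn–Banach and Riesz theorems, it extends with the same bound to a functional $\Lambda(f_1)+\mu(w_0f_2)$, with $w_0\in L^2(\mu)$. Therefore

$$
M_1+\sigma\|w_0\|_{L^2(\mu)}\le M,\qquad M_1:=\sup_{f\text{ bounded},\ \operatorname{Lip}(f)\le L}\{Q_X(f)-\mu(w_0f)\}.
$$

Taking $f$ constant shows that $\mu(w_0)=1$. So $Q_X+w_0^-\mu$ and $w_0^+\mu$ have equal mass, and they have a coupling of cost $M_1/L$. Multiply this coupling by $dQ_X/d(Q_X+w_0^-\mu)\le1$, evaluated at the first coordinate. The result couples $Q_X$ with some $w\mu$, where $0\le w\le w_0^+$, at cost at most $M_1/L$. Thus $\Omega(\mu)\le M$. ∎

**Lemma 2.** *Fix $\mathbf X$ and a probability vector $u$. There is a random assignment $\pi'$ with $\mathbb E[D(\pi')\mid\mathbf X]=W_u$ and $\mathbb E[S(\pi')^2\mid\mathbf X]\le1/m+|u|^2$.*

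*Proof.* Draw $\pi'(j)$ given $X_j^*$ from an optimal coupling, independently in $j$. Among coinciding source points, choose in proportion to $u$. Then $K_i$ is binomial with parameters $(m,u_i)$, so $\mathbb EK_i^2\le mu_i+m^2u_i^2$. ∎

## B Proof of Proposition 1

Let $\pi$ be the output at price $\lambda$. Write $D,S,K_i$ for its final values, and $D',S',K_i'$ for those of $\pi'$. At step $j$, the index $\pi'(j)$ is available, and its current load is at most $K_{\pi'(j)}$. The loads met at the successive uses of $i$ are $0,1,\dots,K_i-1$. Averaging the guarantee of step 1 over $j$ gives

$$
D+\frac\lambda{m^2}\sum_i\frac{K_i(K_i-1)}2\le aD'+\frac{a\lambda}{m^2}\sum_iK_iK_i'\le aD'+a\lambda SS' .
$$

Since $1/m\le SS'$ and $a\ge1$, we get $D+\frac\lambda2S^2\le aD'+\frac{3a}2\lambda SS'$. Using $\frac{3a}2SS'\le\frac14S^2+\frac94a^2S'^2$,

$$
D+\frac\lambda4S^2\le aD'+\frac94a^2\lambda S'^2. \tag{5}
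$$

Suppose that $D'>0$. Then $\delta_-/m\le D'\le\delta_+$, so the grid contains some $\lambda\in(\lambda^*/2,\lambda^*]$, where $\lambda^*=D'/(aS'^2)$. By (5), $D\le\frac{13}4aD'$ and $S^2\le17a^2S'^2$.

If $D'=0$, use $\lambda^*=\delta_-/(3a^2m)$ instead. Then (5) gives $S\le3aS'$ and $D<\delta_-/m$, which forces $D=0$. ∎

## C Proofs of the results on the variance

### C.1 Proof of Theorem 1(a)

We may assume that $n\ge2$ and $\kappa:=\kappa_c<\infty$. Fix a half $I$ and condition on $(X_i)_{i\in I}$. These points partition $\mathcal X$ into Voronoi cells $V_i$, $i\in I$. Write $x\to y$ if $x$ and $y$ lie in the same cell $V_i$ and

$$
\rho(y,X_i)\le\rho(x,X_i),\qquad\rho(x,y)\le c\rho(x,X_i).
$$

Let $p(x)=P_X\{y:x\to y\}$.

**Few points have few alternatives.** We claim that, for every $i\in I$ and $t>0$,

$$
P_X\{x\in V_i:p(x)\le t\}\le2\kappa t.
$$

Call this set $U$ and suppose that $P_X(U)>0$. Draw $Z_1,\dots,Z_M$ independently from $P_X(\cdot\mid U)$. Join two distinct indices $k,l$ when $Z_k\to Z_l$ or $Z_l\to Z_k$. Two unjoined points satisfy the inequality in (4) with $z=X_i$. The graph therefore has no independent set of size greater than $\kappa$.

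By Turán's theorem, it has at least $M(M/\kappa-1)/2$ edges. Its expected number of edges is at most $M(M-1)t/P_X(U)$. Letting $M\to\infty$ proves the claim. In particular, $p>0$ almost everywhere.

**An inequality of Hardy type.** By the claim and the layer-cake formula, every nonincreasing $\varphi\ge0$ satisfies $\int_{V_i}\varphi(p)\,dP_X\le2\kappa\int_0^\infty\varphi(s)\,ds$. Hence, for $t>0$,

$$
\int_{V_i}\frac{p(y)^{-1/2}}{\max\{t,p(y)\}}P_X(dy)\le2\kappa\int_0^\infty\frac{s^{-1/2}}{\max(t,s)}\,ds=\frac{8\kappa}{\sqrt t}.
$$

Now use $2w(x)w(y)\le w(x)^2\sqrt{p(x)/p(y)}+w(y)^2\sqrt{p(y)/p(x)}$. By symmetry, and the last display with $t=p(x)$,

$$
\iint_{V_i^2}\frac{w(x)w(y)}{\max\{p(x),p(y)\}}\,P_X(dx)P_X(dy)\le8\kappa\int_{V_i}w^2\,dP_X .
$$

**Collisions.** For $x\in V_i$, let $\mathcal C(x)=\{i\}\cup\{l\notin I:x\to X_l\}$. Let $\alpha^I(x)$ be the uniform law on $\mathcal C(x)$, and put $u^I=\int\alpha^Iw\,dP_X$. Points in different cells have disjoint lists. For $x,y$ in the same cell,

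$$
\sum_l\alpha_l^I(x)\alpha_l^I(y)=\frac{\#(\mathcal C(x)\cap\mathcal C(y))}{\#\mathcal C(x)\,\#\mathcal C(y)}\le\min\Big\{\frac1{\#\mathcal C(x)},\frac1{\#\mathcal C(y)}\Big\}.
$$

The variable $\#\mathcal C(x)-1$ is binomial with parameters $n'=n-\#I$ and $p(x)$. Thus

$$
\mathbb E\frac1{\#\mathcal C(x)}\le\frac1{(n'+1)p(x)}\le\frac2{np(x)} .
$$

Integrate against $w(x)w(y)$, apply the previous step, and sum over the cells. This gives $\mathbb E|u^I|^2\le16\kappa\|w\|^2/n$.

Finally, Algorithm 2 draws from $\alpha^I(x)$ for one of the two halves $I_1,I_2$. So $0\le u(w)\le u^{I_1}+u^{I_2}$ coordinatewise, and $\mathbb E|u(w)|^2\le64\kappa\|w\|^2/n$. ∎

### C.2 Proof of Theorem 1(b)

Let $N=\min(\kappa_c,n)$. If $N\le2$, take $w=1$ and use $|u|^2\ge1/n$.

Otherwise, take $z,x_1,\dots,x_N$ as in (4). These points are distinct. Let $P_X$ give mass $1/n$ to each of $z,x_1,\dots,x_{N-1}$, and the remaining mass to $x_N$. Let $wP_X$ be uniform on $x_1,\dots,x_{N-1}$, so that $\|w\|^2=n/(N-1)$.

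Fix $k<N$. With probability $(1-2/n)^{n-1}\ge1/9$, the sample contains $z$ exactly once and does not contain $x_k$. On this event, (4) forces every $c$-neighbor sampler to send $x_k$ to the copy of $z$. Averaging over $k$ gives $\mathbb E\max_iu_i(w)\ge1/9$. Hence

$$
\mathbb E|u(w)|^2\ge\frac1{81}\ge\frac{N\|w\|^2}{162\,n}. \qquad∎
$$

### C.3 Proof of Corollary 1

We have $\mathbb ED(\pi)\le2T_n$. Given $\mathbf X$, each $K_i$ is binomial with parameters $(m,u_i(w))$. Theorem 1(a) then gives $\mathbb ES(\pi)^2\le1/m+64\|w\|^2/n$. Apply (3). ∎

## D Proofs of the results on the minimax risk

**Lemma 3.** *For every density $w$, there is a probability vector $u$, measurable in $\mathbf X$, with*

$$
\mathbb E\,W_u\le2T_n+3W(Q_X,wP_X),\qquad\mathbb E|u|^2\le64\|w\|^2/n .
$$

*Consequently, $\mathbb E\,\Omega(\mu_n)\le2LT_n+8\Omega_n$.*

*Proof.* Take $u=u(w)$ from Algorithm 2 with $c=2$. The second bound is Theorem 1(a). The sampler couples $wP_X$ with $\sum_iu_i\delta_{X_i}$ at cost at most $2P_X(w\tau)$. Since $\tau$ is 1-Lipschitz, $P_X(w\tau)\le Q_X(\tau)+W(Q_X,wP_X)$. The triangle inequality gives the first bound. For the last claim, use $\Omega(\mu_n)\le LW_u+\sigma|u|$ and minimize over $w$. ∎

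### D.1 Proof of Theorem 2

**Upper bound.** Given $\mathbf X$, the estimator $\sum_iu_iY_i$ has bias at most $LW_u$ and standard deviation $\sigma|u|$. So $R(\mathbf X)\le\Omega(\mu_n)$, and Lemma 3 applies.

**Lower bounds.** Let $\operatorname{Lip}(f)\le L$ and $Z=\mu_n(f^2)^{1/2}/\sigma$. Given $\mathbf X$, the label densities $p_+$ and $p_-$ under $f$ and $-f$ satisfy $\int\min(p_+,p_-)=2\Phi(-Z)$, where $\Phi$ is the standard normal distribution function. With $\theta=Q_X(f)$, the triangle inequality gives, for every estimator,

$$
\tfrac12\mathbb E_f\big[|\hat\theta-\theta|\,\big|\,\mathbf X\big]+\tfrac12\mathbb E_{-f}\big[|\hat\theta+\theta|\,\big|\,\mathbf X\big]\ge2\Phi(-Z)\,|\theta| .
$$

We use this in three ways.

First, take $f=L\tau$. Then $Z=0$, so $R(\mathbf X)\ge LQ_X(\tau)$ and $R_n\ge LT_n$.

Second, take a fixed $f$ with $nP_X(f^2)\le\sigma^2$. Then $\mathbb EZ\le1$. The map $t\mapsto\Phi(-t)$ is convex and decreasing on $[0,\infty)$, so $\mathbb E\,2\Phi(-Z)\ge2\Phi(-1)>0.3$. Lemma 1 with $\mu=nP_X$ now gives both $R_n\ge0.3\,\Omega_n$ and the unconditional bound.

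Third, Lemma 1 with $\mu=\mu_n$ gives the lower half of

$$
0.3\,\Omega(\mu_n)\le R(\mathbf X)\le\Omega(\mu_n). \tag{6}
$$

This completes the proof. ∎

### D.2 Proof of Theorem 3

By Proposition 1, $LD(\hat\pi)+\sigma S(\hat\pi)\le5a\{LD(\pi')+\sigma S(\pi')\}$ for every $\pi'$. Take $\pi'$ from Lemma 2, with $u$ attaining $\Omega(\mu_n)$. By (3), the conditional risk is at most $5a\,\Omega(\mu_n)+e_m$. The two claims follow from (6) and Lemma 3. ∎

## E Proof of Proposition 2

Let $G(\lambda)=\inf_w\{W(Q_X,wP_X)+\lambda\|w\|^2\}$. By the arithmetic–geometric mean inequality,

$$
\Omega_n=\inf_{\lambda>0}\Big\{LG(\lambda)+\frac{\sigma^2}{4L\lambda n}\Big\}.
$$

It suffices to show that $G(\lambda)\asymp Q_X(r_\lambda)$.

Below, radii $r$ are dyadic and $C$ depends only on $N_0$. An *$r$-net* of a set is a maximal subset with pairwise distances greater than $r$. The balls $B(z,r)$ centered on a net cover the set, and each point of $\mathcal X$ lies in at most $C$ of the balls $B(z,2r)$.

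Let $E_r=\{x:\lambda Q_X(B(x,r))\le rP_X(B(x,2r))\}$. Each $x$ belongs to $E_r$ for large $r$. Summing over an $r$-net of $E_r$ gives $Q_X(E_r)\le Cr/\lambda$. By the Borel–Cantelli lemma, $0<r_\lambda<\infty$ holds $Q_X$-almost everywhere.

**Upper bound.** Send each $x$ in the support of $Q_X$ with $r_\lambda(x)=r$ to $P_X(\cdot\mid B(x,2r))$. This is well defined because $x\in E_r$, and it costs at most $2Q_X(r_\lambda)$. The resulting density is $w=\sum_rw_r$, where

$$
w_r(y)=\int_{\{r_\lambda=r\}\cap B(y,2r)}\frac{Q_X(dx)}{P_X(B(x,2r))}\le\frac r\lambda\int_{B(y,2r)}\frac{Q_X(dx)}{Q_X(B(x,r))}\le\frac{N_0^2\,r}\lambda .
$$

For the last step, cover $B(y,2r)$ by $N_0^2$ balls of radius $r/2$, each of which contributes at most one to the integral. Since $P_X(w_r)=Q_X(r_\lambda=r)$,

$$
\lambda\|w\|^2\le2\lambda\sum_rP_X\Big(w_r\sum_{r'\le r}w_{r'}\Big)\le4N_0^2\,Q_X(r_\lambda).
$$

**Lower bound.** Fix a finite set $\mathcal R$ of radii. For $r\in\mathcal R$, let $\mathcal Z_r$ be an $r$-net of $\{r_\lambda=2r\}$. Put

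$$
f=\max_{r\in\mathcal R}\ \sup_{z\in\mathcal Z_r}\,(2r-\rho(\cdot,z))_+ ,
$$

with $\sup\emptyset=0$. This function is bounded and 1-Lipschitz, and $f\ge r$ on $B(z,r)$ for $z\in\mathcal Z_r$. No point of $\mathcal Z_r$ belongs to $E_r$, so

$$
P_X(f^2)\le\sum_{r,z}4r^2P_X(B(z,2r))\le4\lambda\sum_{r,z}r\,Q_X(B(z,r))\le C\lambda\sum_rr\,Q_X(f\ge r)\le2C\lambda\,Q_X(f).
$$

For any density $w$, it follows that $Q_X(f)\le W(Q_X,wP_X)+\|w\|\sqrt{2C\lambda Q_X(f)}$. This implies $Q_X(f)\le2W(Q_X,wP_X)+2C\lambda\|w\|^2$. Finally, $f\ge r_\lambda/2$ wherever $r_\lambda/2\in\mathcal R$. Let $\mathcal R$ increase to $2^{\mathbb Z}$. ∎

## F Proof of Theorem 4

Condition on the covariates and on $\pi=\hat\pi$. The processes

$$
Z_i(h)=\frac1m\sum_{j:\pi(j)=i}h(X_j^*,Y_i)
$$

are independent, and $\xi_\pi=\sum_i(Z_i-\mathbb EZ_i)$. Let $\nu$ give mass $K_{\pi(j)}/(mS(\pi))^2$ to $(X_j^*,Y_{\pi(j)})$. This is a probability measure. By the Cauchy–Schwarz inequality,

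$$
\sum_i\{Z_i(h)-Z_i(h')\}^2\le S(\pi)^2\,\|h-h'\|_{L^2(\nu)}^2 .
$$

Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Sections 2.2 and 2.3) bound the conditional expectation of $\sup_h|\xi_\pi|$ by $C\mathcal JS(\pi)$.

Since $\theta_m$ is the conditional mean of an average over a true labeled target sample, the same tools and Jensen's inequality give $\mathbb E\sup_h|\theta_m-Q(h)|\le C\mathcal J/\sqrt m$. By (2),

$$
\mathbb E\sup_h|\hat Q_{\hat\pi}(h)-Q(h)|\le C\,\mathbb E\{LD(\hat\pi)+\mathcal JS(\hat\pi)\}+C\mathcal J/\sqrt m .
$$

The right side is bounded as in Appendix D.2. The expected excess risk is at most twice the left side. ∎

## G Proof of Theorem 5

**Part (a).** Condition on the covariates and on $\Pi$. By Hölder's inequality, the contribution of source point $i$ to $\xi_\pi$ is sub-Gaussian with parameter $\sigma K_i/m$. So $\xi_{\pi_l}$ is sub-Gaussian with parameter $\sigma s_l$. Put $\Xi=\max_l(|\xi_{\pi_l}|-z_l)_+$. Integrating the tails,

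$$
\mathbb E\,\Xi\le\sum_{l\ge0}\sigma s_l\,e^{-2(l+1)}\le\sigma/\sqrt N .
$$

Just after the projection onto $J_l$, the distance to $\theta_m$ is at most $LD(\pi_l)+2z_l+\Xi$. Projecting a number $t$ onto an interval $J$ leaves it within $\max\{|t-\theta_m|,\operatorname{dist}(\theta_m,J)\}$ of $\theta_m$. For $l'>l$,

$$
\operatorname{dist}(\theta_m,J_{l'})\le LD(\pi_{l'})+\Xi\le LD(\pi_l)+\Xi .
$$

Hence $|\tilde Q(h)-\theta_m|\le LD(\pi_l)+2z_l+\Xi$ for every level $l$ in use.

Given any $\pi'$, take $\pi$ from Proposition 1 and the least $l$ with $s_l\ge S(\pi)$. Then $D(\pi_l)\le4aD(\pi')$ and $s_l\le10aS(\pi')$. The conditional mean of $|\tilde Q(h)-\theta_m|$ is therefore at most

$$
C_a\Big\{LD(\pi')+\frac\sigma{\sqrt N}\,\psi\big(NS(\pi')^2\big)\Big\}.
$$

The function $\psi$ is increasing, vanishes at zero, and is concave as a geometric mean of concave functions. It is thus subadditive. Also $\psi(st)\le\sqrt s\,\psi(t)$ for $s\le1$. Choose $\pi'$ by Lemmas 2 and 3. By Jensen's inequality,

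$$
\frac{\mathbb E\,\psi(NS(\pi')^2)}{\sqrt N}\le\frac1{\sqrt N}\,\psi\Big(\frac Nm+\frac{64N\|w\|^2}n\Big)\le\frac{\psi(1)}{\sqrt m}+\frac{64\,\psi(\|w\|^2)}{\sqrt n}.
$$

Moreover $\mathbb ED(\pi')\le2T_n+3W(Q_X,wP_X)$. Minimize over $w$ and add $\mathbb E|\theta_m-Q(h)|\le v/\sqrt m$.

**Part (b).** We follow the constrained-risk idea of Brown and Low (1996). For $t\ge1$, let $\Omega_n(t)$ be $\Omega_n$ with $\sigma$ replaced by $t\sigma$. Then $\Omega_n\le\Omega_n(t)\le t\,\Omega_n$.

Put $\gamma=\sqrt n\,\Omega_n/\sigma\ge1$. A density whose objective is at most $2\Omega_n(t)$ satisfies $\|w\|\le2\gamma$. Thus

$$
\tilde\Omega_n\le2\,\Omega_n(t)\max\Big\{1,\frac{\sqrt{\log(e+4\gamma^2)}}t\Big\}. \tag{7}
$$

If $\gamma\le64A$, take $t=1$ and use the last claim of Theorem 2.

Otherwise, let $\ell=\log(\gamma/(4A))\ge4\log2$ and $t^2=\ell/2\ge1$. By Lemma 1, there is an $L$-Lipschitz $f$ with $nP_X(f^2)\le t^2\sigma^2$ and

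$$
\theta:=Q_X(f)\ge\frac{\Omega_n(t)}2\ge\frac{\gamma\sigma}{2\sqrt n}.
$$

Let $E=\{\hat\theta\ge\theta/2\}$. By Markov's inequality, $\mathbb P_0(E)\le4A/\gamma=e^{-\ell}$. The Kullback–Leibler divergence of $\mathbb P_f$ from $\mathbb P_0$ is at most $t^2/2=\ell/4$. The data-processing inequality gives

$$
\mathbb P_f(E)\le\frac{\ell/4+\log2}{\ell}\le\frac12 .
$$

The risk at $f$ is therefore at least $\theta/4\ge\Omega_n(t)/8$. Since $\log(e+4\gamma^2)/t^2$ is bounded in terms of $A$ alone, (7) completes the proof. ∎
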